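# Sequential Quantile Elicitation and the Unavoidable Error of Convex Surrogates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct convex scoring rules for quantiles whose levels depend on earlier reports, and apply them to multiclass classification. Sarker showed that $d$ quantiles at fixed levels have unavoidable 0-1 error at most $2/(d+1)$, for any number of classes. With moving levels and a randomized link, we lower this to $1/d+O(d^{-3/2})$, and we prove that the leading term is optimal among all convex surrogates and all links. More generally, consider the top-$k$ loss and a link that chooses uniformly among $t$ deterministic rules. When classes are many and $kt=o(d)$, the optimal error is $(1+o(1))(k+1/t)/d$.

## 1 Introduction

Property elicitation studies which statistics of a distribution can be recovered by minimizing an expected score. In supervised learning the score is a surrogate loss, and a link function turns the elicited statistic into a prediction. For the 0-1 loss on $n$ classes, a consistent convex surrogate needs $n-1$ dimensions [9]. It is therefore natural to ask how much error must be accepted in a smaller dimension $d$.

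Sarker [11] formalized this question as the *$d$-unavoidable error*. Building on Agarwal and Agarwal [1], he used his framework for quantile elicitation to bound it by $2/(d+1)$ [11, Theorem 12]. This is the best earlier bound that we know of, and it is the theorem we improve.

We first extend the framework so that the level of each quantile may depend on the preceding reports. A single convex scoring rule approximately elicits the whole sequence, with no extra dimensions. A suitable rule for moving the levels then reveals the probabilities of all classes above a threshold, together with a list of classes that nearly reach the threshold on average.

We then turn to classification. Let $\mathrm{er}^{k,t}_{U,d}$ be the $d$-unavoidable error of the top-$k$ loss when the link may roll a fair $t$-sided die. Our main result, Theorem 5, is

$$\frac{k+1/t}{d+2k+1}\;\le\;\mathrm{er}^{k,t}_{U,d}\;\le\;\frac{k+1/t}{d-2kt+3}.$$

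The upper bound holds for all $n$ whenever its denominator is positive, and the lower bound holds for all sufficiently large $n$. At $k=t=1$ the upper bound is Sarker's. One coin flip reduces his leading constant from $2$ to $3/2$, and a die with about $\sqrt d$ sides reduces it to the optimal value $1$. Both ingredients are needed: neither a fixed deterministic link nor a randomized link on fixed quantiles can improve the constant $2$.

## 2 Background and Review of Literature

### 2.1 Convex Scoring Rules

Let $\Delta_n$ be the set of probability vectors on $[n]=\{1,\dots,n\}$. We write $p(S)=\sum_{y\in S}p_y$ and $a_+=\max(a,0)$.

**Definition 1** (Convex Surrogate). A convex scoring rule, or convex surrogate, of dimension $d$ is a function $\psi:[n]\times\mathcal C\to\mathbb R_+$, where $\mathcal C\subseteq\mathbb R^d$ is nonempty and convex and each $\psi(y,\cdot)$ is convex. We write

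$$L(p,u)=\sum_y p_y\psi(y,u),\qquad L^*(p)=\inf_{u\in\mathcal C}L(p,u),\qquad R_\psi(p,u)=L(p,u)-L^*(p).$$

### 2.2 Quantile Elicitation

The pinball loss $\alpha(y-u)_++(1-\alpha)(u-y)_+$ is minimized in expectation exactly at the $\alpha$-quantiles. The infinite threshold scoring rules of [11] generalize it. In both cases the level $\alpha$ is fixed before any report is made.

To let levels vary continuously, we spread the mass of class $y$ evenly over $[y-1,y]$. The resulting distribution function is

$$F(q)=\sum_y p_y\chi_y(q),\qquad \chi_y(q)=\min\{1,(q-y+1)_+\}.$$

It is linear in $p$, and continuous and non-decreasing in $q$. Also $F(0)=0$, and $F(q)=1$ for $q\ge n$.

Statistics that become elicitable once another statistic is known are called conditionally elicitable by Emmer et al. [5]. We will combine several such stages by giving them rapidly decreasing weights. Carlier et al. [3] use a similar separation of scales in optimal transport, to obtain the triangular Knothe map as a limit of optimal maps.

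## 3 Generalized Scoring Rules for Sequential Quantile Elicitation

In this section we define sequential systems and show that convex scoring rules can simulate them. We then present the particular system used for classification.

### 3.1 Sequential Elicitation

**Definition 2** (Sequential System). Let $K=I_1\times\dots\times I_d$ be a product of compact intervals of positive length. A sequential system consists of continuous functions $V_i(y,\cdot):K\to\mathbb R$, for $i\in[d]$ and $y\in[n]$, such that $V_i(y,u)$ depends on $u$ only through $u_1,\dots,u_i$ and is non-decreasing in $u_i$. Put $V_i(p,u)=\sum_yp_yV_i(y,u)$ and

$$\operatorname{def}(p,u)=\max_{i}\max_{v\in I_i}\,(u_i-v)V_i(p,u)\;\ge 0 .$$

We call $u$ a *solution for $p$* if $\operatorname{def}(p,u)=0$.

At a solution, $V_i(p,u)$ can be positive only if $u_i=\min I_i$, and negative only if $u_i=\max I_i$. The function $\operatorname{def}$ is continuous.

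**Theorem 1** (Convex Surrogates from Sequential Systems). Let $\mathcal A$ be a finite set, and let $R:\Delta_n\times\mathcal A\to[0,1]$ be continuous in its first argument. Fix a sequential system and $e\ge0$. Suppose that each $u\in K$ has an action $a(u)\in\mathcal A$ such that $R(p,a(u))\le e$ whenever $u$ is a solution for $p$.

Then for every $\gamma>0$ there are a convex surrogate $\psi$ on $K$, a Borel map $\mathrm{pred}:K\to\mathcal A$ and a constant $M$ such that

$$R(p,\mathrm{pred}(u))\le e+\gamma+M\,R_\psi(p,u)\qquad\text{for all }p\in\Delta_n,\ u\in K .$$

### 3.2 Quantiles with Moving Levels

Our system resembles the next-fit rule for bin packing. It scans the classes from left to right, and each step asks where a prescribed amount of further mass is reached. If the answer falls inside a new class, the next step restarts at the left end of that class. If that step also ends inside the class, the probability of the class is revealed and the scan moves past it.

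Restarting loses some progress, but the loss is a lower bound on the probability of a known class. After every $b$ steps we elicit the average loss, and add it to the amount requested in the next $b$ steps. The losses then telescope.

To make this procedure continuous, fix $\eta\in(0,1)$. Define continuous non-decreasing functions $Z$ and $\sigma$ on $[0,\infty)$ by the following rules, for each integer $y\ge1$:

- $Z=2y-1$ on $[y-1,y-\eta]$, and $Z$ rises linearly to $2y+1$ on $[y-\eta,y]$.
- $\sigma=y-1$ on $[2y-2,2y-1]$, and $\sigma$ rises linearly to $y$ on $[2y-1,2y]$.

**Definition 3** (Moving Level System). Let $m,b$ be positive integers with $mb\ge2$, and put $\epsilon=1/(mb)$. There are $m$ rounds. Each of the first $m-1$ has $b$ steps, and the last has $2(b-1)$ steps. Number the steps consecutively as $j=1,\dots,J$.

Step $j$ has a report $q_j\in[0,n]$, and each round $i<m$ is followed by a report $\mu_i\in[0,1]$. The vector $u$ lists the reports in this order. Starting from $\mu_0=z_0=s_0=0$, put

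$$z_j=\max\{Z(q_j),\,z_{j-1}+1\},\qquad s_j=\sigma(z_j),\qquad \lambda_i=\epsilon+\mu_{i-1}.$$

The functions $V$ attached to a report $q_j$ in round $i$, and to the report $\mu_i$, are respectively

$$\chi_y(q_j)-\chi_y(s_{j-1})-\lambda_i\qquad\text{and}\qquad \mu_i-\frac1b\sum_{j\text{ in round }i}\big(\chi_y(q_j)-\chi_y(s_j)\big)_+ .$$

Each function is continuous, does not involve later reports, and is non-decreasing in its own report. Hence this is a sequential system, of dimension

$$(m-1)(b+1)+2(b-1)=(m+1)(b+1)-4 .$$

Step $j$ asks for a quantile of $F$ at level $F(s_{j-1})+\lambda_i$.

**Theorem 2** (Elicitation of Heavy Classes). Let $n\ge b$. From the report vector $u$ alone, one can determine a number $\lambda>0$, a set $H\subseteq[n]$, numbers $(\pi_y)_{y\in H}$, and a set $B$ of $b$ classes, such that the following hold whenever $u$ is a solution for $p$.

1. For $y\in H$ we have $p_y=\pi_y\ge\lambda$. For $y\notin H$ we have $(1-\eta)p_y\le\lambda$.
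2. $\sum_{y\in B}(\lambda-p_y)_+\le 1/m$.

#### 3.2.1 Proof of Theorem 1: Convex Surrogates from Sequential Systems

**Lemma 1.** For every sequential system and every $\delta>0$, there is a convex surrogate on $K$, polynomial in $u$, such that for all $p$ every minimizer $u$ of $L(p,\cdot)$ has $\operatorname{def}(p,u)\le\delta$.

*Proof.* Fix $\rho>0$. The tensor-product Bernstein polynomials of $V_i(y,\cdot)$ in $u_1,\dots,u_i$ converge uniformly to it, and are non-decreasing in $u_i$. Adding a small positive multiple of $u_i$ gives a polynomial $W_i(y,\cdot)$ with $|W_i-V_i|\le\rho$ and $\partial_iW_i>0$ on $K$. Let $G_i(y,\cdot)$ be a polynomial in $u_1,\dots,u_i$ with $\partial_iG_i=W_i$.

We choose $c_1=1$ and then $c_2,\dots,c_d>0$ in turn, so that on $K$ and for every $y$:

(a) the Hessian of $\sum_{i\le j}c_iG_i(y,\cdot)$ in $u_1,\dots,u_j$ is positive definite;

(b) $c_j|\partial_iG_j|\le\rho c_i/d$ for all $i<j$.

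Both conditions hold for $j=1$. For $j>1$, the Hessian in (a) has the form

$$\begin{pmatrix}Q+c_jA&c_jv\\ c_jv^\top&c_jw\end{pmatrix}.$$

Here $Q$ is the preceding Hessian, $w=\partial_jW_j>0$, and $Q,A,v,w$ are continuous and independent of $c_j$. The Schur complement of the last entry is $Q+c_j(A-vv^\top/w)$. By compactness, it is positive definite throughout $K$ for all small $c_j$. Condition (b) also holds for all small $c_j$.

Let $\psi=\sum_ic_iG_i$, plus a constant that makes it nonnegative. It is convex by (a). By (b),

$$\frac{\partial_i\psi}{c_i}=W_i+\sum_{j>i}\frac{c_j}{c_i}\partial_iG_j$$

is within $2\rho$ of $V_i$. At a minimizer, $(u_i-v)\partial_iL(p,u)\le0$ for all $v\in I_i$. Hence $\operatorname{def}(p,u)\le2\rho\max_i|I_i|$, which is at most $\delta$ for small $\rho$. □

We now prove the theorem. For $u^0\in K$, the set

$$P_{u^0}=\{p: R(p,a(u^0))\ge e+\gamma\}$$

is compact, and $\operatorname{def}(\cdot,u^0)$ is positive on it. So there are a relatively open neighborhood $N_{u^0}$ of $u^0$ and a number $\delta_{u^0}>0$ with $\operatorname{def}>\delta_{u^0}$ on $P_{u^0}\times N_{u^0}$.

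Cover $K$ by finitely many of these neighborhoods, and let $\delta$ be the least of their numbers $\delta_{u^0}$. Set $\mathrm{pred}(u)=a(u^0)$ for the first neighborhood that contains $u$. This map is Borel, and

$$\operatorname{def}(p,u)\le\delta\quad\Longrightarrow\quad R(p,\mathrm{pred}(u))<e+\gamma .$$

Take $\psi$ from Lemma 1 with $\delta/2$ in place of $\delta$. The function $R_\psi$ is continuous, and it is positive on the compact set $\{\operatorname{def}\ge\delta\}$. It is therefore at least some $\kappa>0$ there. Since $R\le1$, the theorem holds with $M=1/\kappa$. □

#### 3.2.2 Proof of Theorem 2: Elicitation of Heavy Classes

If $u$ is a solution for no $p$, any choice works. Otherwise let $u$ be a solution for $p$. All our choices will depend only on $u$.

**The equations.** The expected function attached to $q_j$ is negative at $q_j=0$. Hence $q_j>0$, and for $j$ in round $i$,

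$$F(q_j)-F(s_{j-1})\le\lambda_i,\quad\text{with equality if }q_j<n. \tag{1}$$

Put $w_j=(F(q_j)-F(s_j))_+$. The differences $\chi_y(q_j)-\chi_y(s_j)$ are either all nonnegative or all nonpositive, so $w_j=\sum_yp_y(\chi_y(q_j)-\chi_y(s_j))_+$. Since $w_j\in[0,1]$, the condition on $\mu_i$ gives

$$\mu_i=\frac1b\sum_{j\text{ in round }i}w_j\qquad(1\le i<m). \tag{2}$$

Let $\lambda=\max_{i\le m}\lambda_i$. Call a class $y$ *measured* if $s_{j-1}=y-1<q_j<y$ for some step $j$. Take the first such step, say in round $i$. Equality holds in (1), so

$$p_y=\pi_y:=\frac{\lambda_i}{q_j-y+1}.$$

Let $H$ be the set of measured classes with $\pi_y\ge\lambda$.

**The losses belong to distinct classes.** Let $a_j=\lceil q_j\rceil\in[n]$. We have $z_j\ge Z(q_j)\ge2a_j-1$, and so $z_{j+1}\ge2a_j$ when $j<J$. Therefore

$$s_j\ge a_j-1,\qquad s_{j+1}\ge a_j\ge q_j . \tag{3}$$

The sequence $(s_j)$ is non-decreasing. Together with (1) and (3), this gives

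$$w_j\le\min\{p_{a_j},\lambda\}. \tag{4}$$

Call step $j$ *active* if $s_j<q_j$. An inactive step has $w_j=0$. An active step has $s_j<a_j$, and hence $z_j\in[2a_j-1,2a_j)$. Since $z_j$ increases by at least $1$ at each step, distinct active steps have distinct classes $a_j$.

**Little mass remains at the end.** We claim that

$$1-F(s_J)\le\lambda . \tag{5}$$

If some $q_j=n$, then $z_j\ge2n+1$, so $s_J\ge n$ and the claim holds.

Otherwise equality always holds in (1), and

$$F(s_j)\ge F(q_j)-w_j=F(s_{j-1})+\lambda_i-w_j .$$

By (2), each round $i<m$ increases $F(s_j)$ by at least $b(\epsilon+\mu_{i-1}-\mu_i)$. Summing over these rounds,

$$F(s_{(m-1)b})\ge(m-1)b\epsilon-b\mu_{m-1}=1-b\lambda_m .$$

For consecutive steps $j,j+1$ of the last round, (3) gives $F(s_{j+1})\ge F(q_j)=F(s_{j-1})+\lambda_m$. That round consists of $b-1$ such pairs. Thus $F(s_J)\ge1-\lambda_m$, which proves (5).

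**Part 1.** Measured classes satisfy the assertion by the definition of $H$. Let $y$ be unmeasured. If $s_J\le y-1$, then $p_y\le\lambda$ by (5). Otherwise there is a first step $j\ge1$ with $z_j>2y-1$, and for this step $s_{j-1}\le y-1$. There are two cases.

*Case 1: $q_j>y-\eta$.* Then $(1-\eta)p_y\le F(q_j)-F(s_{j-1})\le\lambda$, as required.

*Case 2: $q_j\le y-\eta$.* Then $Z(q_j)\le2y-1$, so $z_j=z_{j-1}+1$. It follows that $z_{j-1}\in(2y-2,2y-1]$ and $s_{j-1}=y-1$. Equality holds in (1) and $\lambda_i>0$, so $q_j>y-1$. Thus $y$ is measured, a contradiction.

**Part 2.** If $\lambda=\epsilon$, any $b$ classes work, since $b\epsilon=1/m$. Otherwise choose a round $i<m$ with $\mu_i=\lambda-\epsilon$. Assign the class $a_j$ to each active step $j$ of this round, and assign distinct unused classes to its inactive steps. Let $B$ consist of these $b$ distinct classes.

If $y$ is assigned to step $j$, then $(\lambda-p_y)_+\le\lambda-w_j$. This follows from (4) for an active step, and from $w_j=0$ for an inactive one. By (2),

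$$\sum_{y\in B}(\lambda-p_y)_+\le b\lambda-b\mu_i=b\epsilon=\frac1m .\qquad\square$$

## 4 Application to Multiclass Classification

### 4.1 Setting

Let $\mathcal D$ be a distribution on $\mathcal X\times[n]$, and let $1\le k\le n$. A prediction is a set $S$ of $k$ classes, and the top-$k$ loss is $\ell_k(y,S)=\mathbf 1(y\notin S)$. The case $k=1$ is the 0-1 loss. The conditional regret is

$$R_k(p,S)=\max_{|T|=k}p(T)-p(S).$$

For any loss $\ell$, we write $\mathrm{er}^\ell_{\mathcal D}[h]$ for the expected loss of $h$, including any randomness in $h$. We write $\mathrm{er}^{\ell,*}_{\mathcal D}$ for its infimum over measurable $h$.

**Definition 4** ($t$-Fold Link). A $t$-fold link consists of Borel maps $\mathrm{pred}_1,\dots,\mathrm{pred}_t$ from $\mathcal C$ to sets of $k$ classes. It applies one of them, chosen uniformly and independently of the data. An $\infty$-fold link is any Borel map from $\mathcal C$ to distributions over such sets.

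**Definition 5** (Unavoidable Error). The unavoidable error of $(\psi,\mathrm{pred})$ is the supremum of

$$\limsup_{\nu\to\infty}\Big(\mathrm{er}^{\ell_k}_{\mathcal D}[\mathrm{pred}\circ f_\nu]-\mathrm{er}^{\ell_k,*}_{\mathcal D}\Big)$$

over all $\mathcal D$ and all sequences with $\mathrm{er}^\psi_{\mathcal D}[f_\nu]\to\mathrm{er}^{\psi,*}_{\mathcal D}$. Its infimum over convex surrogates of dimension $d$ and $t$-fold links is $\mathrm{er}^{k,t}_{U,d}$.

This follows [11, Definitions 22 and 23]. We make the convexity requirement explicit, and we use an upper limit because the excess error need not converge. Adding unused coordinates shows that $\mathrm{er}^{k,t}_{U,d}$ is non-increasing in $d$.

### 4.2 Review of Literature

Agarwal and Agarwal [1] elicit equally spaced quantiles and predict the class that occurs most often among them. They prove calibration under a low-noise condition. Sarker bounds the error of this method over all distributions.

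**Theorem 3** (Sarker [11, Theorem 12]). The quantiles at levels $\frac1{d+1},\dots,\frac d{d+1}$, with a most frequent value as the prediction, have unavoidable 0-1 error at most $2/(d+1)$.

His proof treats the link as randomized, although the bound does not depend on how ties are broken.

Nueve et al. [8] study partial consistency of low-dimensional polytope embeddings, and show that these can predict classes of probability zero. Struminsky et al. [12] give guarantees for inconsistent quadratic surrogates, and Zhang [14] constructs approximately consistent surrogates for the Jaccard loss. Finocchiaro et al. [6] give dimension lower bounds for exact consistency. In streaming, Misra and Gries [7] obtain frequency error $1/(d+1)$ with $d$ counters. Their summary also stores $d$ class names, and it is not defined by a scoring rule.

Chornomaz et al. [4] obtain dimension lower bounds by applying the Borsuk–Ulam theorem to near-minimizers of convex losses. We combine that idea with the generalized van Kampen–Flores theorem of Sarkaria [10] and Volovikov [13], in the following form.

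**Theorem 4** (Blagojević et al. [2, Theorem 6.3]). Let $r$ be a prime, let $d\ge1$, and put $N=(r-1)(d+2)+1$. For every continuous $g:\Delta_N\to\mathbb R^d$ there are $x^1,\dots,x^r\in\Delta_N$ with $g(x^1)=\dots=g(x^r)$, whose supports are pairwise disjoint and have size at most $\lceil(r-1)d/r\rceil+1$.

Here, as throughout, $\Delta_N$ has $N$ vertices.

### 4.3 Theoretical Results

**Theorem 5** (Dimension, Randomness and Unavoidable Error). Let $d,k,t$ be positive integers, and let $n\ge k$.

(a) If $d\ge2kt-2$, then with $m=\big\lfloor\frac{d+4}{kt+1}\big\rfloor-1$,

$$\mathrm{er}^{k,t}_{U,d}\;\le\;\frac1{mt}\;\le\;\frac{k+1/t}{d-2kt+3}.$$

(b) If $r$ is a prime factor of $kt+1$ and $n\ge k\big((r-1)(d+2)+1\big)$, then

$$\mathrm{er}^{k,t}_{U,d}\;\ge\;\frac{k+1/t}{d+2k+1}.$$

(c) If $n\ge k(d+3)$, then $\mathrm{er}^{k,\infty}_{U,d}\ge k/(d+2k+1)$.

**Corollary 1** (The 0-1 Loss). For all $n\ge d+3$,

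$$\frac1{d+3}\;\le\;\mathrm{er}^{1,\infty}_{U,d}\;\le\;\frac1{(\lfloor\sqrt{d+4}\rfloor-1)^2}=\frac1d+O(d^{-3/2}).$$

The upper bound holds for every $n$.

*Proof.* The lower bound is (c). For the upper bound, take $t=\lfloor\sqrt{d+4}\rfloor-1$ in (a). Then $d+4\ge(t+1)^2$, so $d\ge 2t-2$ and $m\ge t$. □

**Example 1.** For $d=96$, Theorem 3 gives error $2/97$. Corollary 1 gives $1/81$ with a nine-fold link. Once $n\ge99$, no convex surrogate and link can go below $1/99$.

Similarly, if $k=o(d)$ and $n$ is large enough, the optimal top-$k$ error is $(1+o(1))(k+1)/d$ with deterministic links and $(1+o(1))k/d$ with randomized links. For the latter, let $t\to\infty$ with $kt=o(d)$.

#### 4.3.1 Proof of Theorem 5: Upper Bound

Let $b=kt$. The hypothesis gives $m\ge1$, and

$$m\ge\frac{d+4-b}{b+1}-1=\frac{d-2b+3}{b+1}.$$

This proves the second inequality in (a).

The first inequality is trivial if $mb=1$, so assume $mb\ge2$. We may also assume $n\ge b$. Indeed, we can add classes of probability zero, and replace each of them in a prediction by an unused original class.

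The moving level system has dimension $(m+1)(b+1)-4\le d$. Given its report $u$, take $\lambda,H,\pi,B$ from Theorem 2. We define sets $S_1,\dots,S_t$ from these objects, and bound their average regret at any $p$ for which $u$ is a solution.

Put $p'_y=p_y$ for $y\in H$, and $p'_y=\min\{p_y,\lambda\}$ otherwise. Then $p'\ge\lambda$ on $H$ and $p'\le\lambda$ off $H$. Part 1 of Theorem 2 also gives $(1-\eta)p\le p'\le p$, so

$$\max_{|T|=k}p(T)\le\max_{|T|=k}p'(T)+\eta .$$

*Case 1: $|H|\ge k$.* Let every $S_l$ consist of $k$ classes of $H$ with the largest $\pi_y$. This set maximizes $p'(T)$, so its regret is at most $\eta$.

*Case 2: $|H|<k$.* Partition $B$ into sets $B_1,\dots,B_t$ of size $k$. Choose sets $S_l$ of size $k$ with $H\subseteq S_l\subseteq H\cup B_l$. Then

$$\max_{|T|=k}p'(T)\le p(H)+(k-|H|)\lambda\le p(S_l)+\sum_{y\in B_l}(\lambda-p_y)_+ .$$

We average over $l$ and apply part 2 of Theorem 2. In both cases,

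$$\frac1t\sum_{l=1}^tR_k(p,S_l)\le\frac1{mt}+\eta .$$

Now apply Theorem 1, with $t$-tuples of $k$-sets as the actions and this average as $R$. We obtain a convex surrogate and a $t$-fold link.

The surrogate is continuous on a compact set, so near-minimizers can be chosen measurably from a countable dense subset. Hence $\mathrm{er}^{\psi,*}_{\mathcal D}=\mathbf E[L^*(p_X)]$, where $p_X$ is the conditional distribution of the label. Taking expectations gives, for all $\mathcal D$ and $f$,

$$\mathrm{er}^{\ell_k}_{\mathcal D}[\mathrm{pred}\circ f]-\mathrm{er}^{\ell_k,*}_{\mathcal D}\le\frac1{mt}+\eta+\gamma+M\big(\mathrm{er}^\psi_{\mathcal D}[f]-\mathrm{er}^{\psi,*}_{\mathcal D}\big). \tag{6}$$

Since $\eta$ and $\gamma$ may be arbitrarily small, (a) follows. □

Inequality (6) holds for every $f$. It therefore also covers learned functions whose surrogate error converges in probability, as in [11].

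#### 4.3.2 Proof of Theorem 5: Lower Bounds

We find several distributions with disjoint supports that share a minimizing sequence. The surrogate need not be smooth, and its infima need not be attained.

**Lemma 2** (Shared Minimizing Sequence). Let $\psi$ be a convex surrogate of dimension $d$. Let $r,N$ be as in Theorem 4, and let $P:\Delta_N\to\Delta_n$ be continuous. There are $x^1,\dots,x^r\in\Delta_N$, with pairwise disjoint supports of size at most $\lceil(r-1)d/r\rceil+1$, and a sequence $u_\nu\in\mathcal C$ such that $R_\psi(P(x^i),u_\nu)\to0$ for every $i$.

*Proof.* If $p_\nu\to p$ in $\Delta_n$, there are numbers $\theta_\nu\to1$ with $p\le\theta_\nu p_\nu$ coordinatewise for all large $\nu$. Since $\psi\ge0$,

$$L(p,u)\le\theta_\nu L(p_\nu,u)\qquad\text{for all }u. \tag{7}$$

Thus $L^*$ is lower semicontinuous. As an infimum of linear functions it is also upper semicontinuous, so it is continuous.

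For each $\nu$, the open sets $\{p:R_\psi(p,v)<1/\nu\}$, for $v\in\mathcal C$, cover $\Delta_n$. Take a continuous partition of unity $(\varphi_v)$ subordinate to a finite subcover, and put $g_\nu(p)=\sum_v\varphi_v(p)v$. This map is continuous, and convexity gives $R_\psi(p,g_\nu(p))<1/\nu$.

Theorem 4, applied to $g_\nu\circ P$, gives points $x^1_\nu,\dots,x^r_\nu$ with a common image $u_\nu$. Pass to a subsequence on which their supports are constant and $x^i_\nu\to x^i$. The limits satisfy the support conditions. For $p_\nu=P(x^i_\nu)$ and $p=P(x^i)$, inequality (7) gives

$$L(p,u_\nu)\le\theta_\nu\big(L^*(p_\nu)+1/\nu\big)\longrightarrow L^*(p).\qquad\square$$

For $k>1$, we must prevent one predicted class from capturing most of the mass of a distribution. We do so by splitting large probabilities, using the divisor of the D'Hondt apportionment rule.

**Lemma 3** (Splitting Large Probabilities). If $n\ge kN$, there is a continuous $P:\Delta_N\to\Delta_n$ that preserves disjointness of supports and satisfies, for all $x$ and all $k$-sets $S$,

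$$R_k(P(x),S)\ge\frac{k-|S\cap\operatorname{supp}P(x)|}{|\operatorname{supp}x|+k-1}.$$

*Proof.* Identify $kN$ of the classes with the pairs $(y,i)\in[N]\times[k]$, and give the others probability zero. Let $c=c(x)$ be the $k$-th largest of the numbers $x_y/i$, counted with multiplicity. It is continuous in $x$, and $c\ge\max_yx_y/k>0$. Define

$$P(x)_{(y,i)}=\min\{c,\,(x_y-(i-1)c)_+\}.$$

Since $x_y\le kc$, these entries sum over $i$ to $x_y$. So $P$ maps continuously into $\Delta_n$ and preserves disjointness of supports.

Every entry is at most $c$. At least $k$ entries equal $c$, namely those with $x_y/i\ge c$. Hence

$$R_k(P(x),S)\ge c\,\big(k-|S\cap\operatorname{supp}P(x)|\big).$$

A positive entry with $i\ge2$ requires $x_y/(i-1)>c$, which holds for at most $k-1$ pairs. So there are at most $|\operatorname{supp}x|+k-1$ positive entries. They sum to $1$, and therefore $c\ge1/(|\operatorname{supp}x|+k-1)$. □

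Apply Lemma 2 to this map $P$, taking $r=2$ for part (c). Put $p^i=P(x^i)$ and $T_i=\operatorname{supp}p^i$. The sets $T_i$ are pairwise disjoint, and

$$|\operatorname{supp}x^i|+k-1\le\frac{(r-1)(d+1)}r+k\le\frac{r-1}r\,(d+2k+1).$$

Therefore

$$R_k(p^i,S)\ge\frac r{r-1}\cdot\frac{k-|S\cap T_i|}{d+2k+1}. \tag{8}$$

*Part (b).* For each $\nu$, the $r$ integers $\sum_{l}|\mathrm{pred}_l(u_\nu)\cap T_i|$ have sum at most $kt$. Since $r$ divides $kt+1$, one of them is at most $(kt+1)/r-1$. For that $i$, inequality (8) shows that the average regret is at least

$$\frac r{r-1}\cdot\frac{kt+1-(kt+1)/r}{t\,(d+2k+1)}=\frac{k+1/t}{d+2k+1}.$$

*Part (c).* For each $\nu$, the random prediction $S$ at $u_\nu$ has $\mathbf E|S\cap T_i|\le k/2$ for some $i\in\{1,2\}$. By (8), its expected regret at $p^i$ is at least $k/(d+2k+1)$.

In either part, one index $i$ occurs for infinitely many $\nu$. Let $Y\sim p^i$ be independent of $X$, and take the constant functions $f_\nu\equiv u_\nu$ along this subsequence. Their excess surrogate error tends to zero, while their excess top-$k$ error is at least the stated bound. □

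**Remark** (Selecting a Link). The left side of (6) is an average over $t$ deterministic links. So for each $\mathcal D$ and $f$, one of these links satisfies (6) on its own. In Corollary 1, randomization can thus be replaced by a choice among about $\sqrt d$ fixed links, which can be made on validation data up to the usual estimation error.

Part (c) remains true for links chosen with knowledge of $\mathcal D$. Take two equally likely instances with conditional distributions $p^1$ and $p^2$, map both to $u_\nu$, and average (8) over $i$.

#### 4.3.3 Quantiles at Fixed Levels

Finally, we show that randomization alone cannot improve the leading constant in Theorem 3.

**Proposition 1.** Let $\psi$ be a sum of $d$ pinball losses, one per coordinate, at levels $0<\alpha_1\le\dots\le\alpha_d<1$. Let $h$ be a positive integer with $n\ge(d+1)h+d$. With any $\infty$-fold link, the unavoidable 0-1 error is at least $\frac2{d+4}-\frac1h$.

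*Proof.* Divide an initial segment of the classes, in order, into $G_0,\{a_1\},G_1,\dots,\{a_d\},G_d$, with $|G_i|=h$. Let $\omega$ be the distribution of the prediction at $u=(a_1,\dots,a_d)$, and choose $y_i\in G_i$ with $\omega(y_i)\le1/h$. Put $\beta_i=\alpha_{i+1}-\alpha_i$ for $0\le i\le d$, where $\alpha_0=0$ and $\alpha_{d+1}=1$. Let $e$ be the unavoidable error plus $1/h$.

Place mass $\beta_i$ on each $y_i$. Then $a_i$ is an $\alpha_i$-quantile for every $i$, so $u$ minimizes the surrogate. The regret is at least $\max_i\beta_i-1/h$, and hence every $\beta_i\le e$.

Now fix $i\in[d]$, and move the masses $\beta_{i-1}$ and $\beta_i$ to $a_i$. The report $u$ is still a minimizer, so $(\beta_{i-1}+\beta_i)(1-\omega(a_i))\le e$. It follows that

$$\beta_{i-1}+\beta_i\le e+2e\,\omega(a_i).$$

Summing over $i$ and adding $\beta_0+\beta_d\le2e$ gives $2\le(d+4)e$. □

## 5 Conclusions

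We have shown that one convex scoring rule can approximately elicit quantiles at levels that depend on earlier reports. With a randomized or selected link, this asymptotically halves the bound on unavoidable 0-1 error in [11], and the resulting constant is optimal. The same construction gives the optimal constant $k+1/t$ for the top-$k$ loss with $t$-fold links.

Two questions remain open. The bounds in Corollary 1 differ by a term of order $d^{-3/2}$, and we do not know the exact optimum. Also, the polynomial degrees and weights in Lemma 1 depend on $n$, $d$ and the tolerance. Our results therefore concern dimension and limiting error, and we do not know whether well-conditioned surrogates can achieve them.

## References

[1] A. Agarwal and S. Agarwal. On consistent surrogate risk minimization and property elicitation. In *Conference on Learning Theory*, 2015.

[2] P. V. M. Blagojević, F. Frick, and G. M. Ziegler. Tverberg plus constraints. *Bulletin of the London Mathematical Society*, 46, 2014. arXiv:1401.0690.

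[3] G. Carlier, A. Galichon, and F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM Journal on Mathematical Analysis*, 41, 2010.

[4] B. Chornomaz, S. Moran, and T. Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.

[5] S. Emmer, M. Kratz, and D. Tasche. What is the best risk measure in practice? A comparison of standard measures. *Journal of Risk*, 18, 2015.

[6] J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

[7] J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming*, 2, 1982.

[8] E. Nueve, B. Waggoner, D. Kimpara, and J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.

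[9] H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17, 2016.

[10] K. S. Sarkaria. A generalized van Kampen–Flores theorem. *Proceedings of the American Mathematical Society*, 111, 1991.

[11] A. K. Sarker. *A Unified Framework for Quantile Elicitation with Applications*. Master's thesis, University of Pennsylvania, 2019.

[12] K. Struminsky, S. Lacoste-Julien, and A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. In *Advances in Neural Information Processing Systems*, 2018.

[13] A. Yu. Volovikov. On the van Kampen–Flores theorem. *Mathematical Notes*, 59, 1996.

[14] M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.
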